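# The Cost of Optimal Backward Kernels in Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Summary.** The weights of a sequential Monte Carlo sampler have least variance under the optimal backward kernels, which involve intractable marginal densities. We determine how much of this ideal performance can be recovered by algorithms that draw from the initial distribution, simulate the forward kernels and evaluate the unnormalized targets. We assume that the forward kernels are reversible, that the log-target changes by at most 1 in each of $p$ steps and by at most $D$ in total, and that the optimal weights always have variance at most $v$, where $v$ is below a universal constant. Up to factors polynomial in $p/v$, the worst-case number of operations needed to estimate the ratio of normalizing constants within a factor $e$ is then $\exp\{\Theta(Dv^{3/2})\}$. On geometric paths it is $\exp\{\Theta(Dv^{3})\}$. More generally, we find the minimax errors for normalizing constants and bounded expectations, up to universal constants, for all budgets between a fixed polynomial in $p/v$ and a small exponential in $D$. The lower bounds hold for Metropolis-within-Gibbs kernels. The upper bounds come from a new estimator that needs no further mixing assumption.

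Keywords: Backward Kernels, Importance Sampling, Query Complexity, Ratio of Normalizing Constants, Sequential Monte Carlo, Simulated Tempering.

## 1. Introduction

Let $\pi_n=\gamma_n/Z_n$, $n=0,\ldots,p$, be probability densities on a space $E$. We can evaluate each $\gamma_n$ and sample from $\pi_0$, and we wish to estimate $Z_p/Z_0$ and expectations under $\pi_p$. The $\pi_n$ may be posteriors given growing amounts of data (Chopin, 2002) or tempered versions of one target (Neal, 2001). Draw $X_0$ from $\pi_0$ and move it through Markov chain Monte Carlo kernels $K_1,\ldots,K_p$ aimed at the successive targets. The law $\eta_n$ of $X_n$ lags behind $\pi_n$. The weight $w_n=\pi_n/\eta_n$ would correct the lag, but $\eta_n$ is intractable.

The Sequential Monte Carlo (SMC) samplers of Del Moral, Doucet and Jasra (2006) avoid $\eta_n$ by weighting whole trajectories with the help of backward kernels. These authors showed that the best backward kernels give back $w_n$, and recommended approximating them. Later work does so by regression, score matching or nested simulation (Bernton *et al.*, 2019; Doucet *et al.*, 2022; Lew *et al.*, 2022). This programme raises a question which, to our knowledge, has not been answered. *If the sampler with optimal backward kernels performs well, must some implementable algorithm perform nearly as well?*

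We answer it for reversible kernels and targets with bounded log-increments, when cost is the number of simulations and density evaluations. The answer is negative even if the ideal sampler keeps an effective sample size above 99.99% at every step. Estimating $Z_p/Z_0$ can then take a number of operations exponential in $p$. This applies to every algorithm built from these operations, including those that learn backward kernels.

The answer changes at a definite threshold. If the variance of the optimal weights is at most $p^{-2/3}$, then $Z_p/Z_0$ can be estimated within a constant factor at polynomial cost, and no smaller exponent than $2/3$ suffices. On geometric paths the critical exponent is $1/3$. At either threshold, an SMC sampler with the usual backward kernels may still need $\exp(cp^{1/3})$ particles.

Section 2 states the main theorem and discusses earlier work. Section 3 presents the estimator, and Section 4 constructs the problems which show that its error cannot be improved. All proofs are in the Appendix. We write $c$ and $C$ for positive universal constants whose values may change between statements.

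## 2. The Ideal Sampler and its Cost

### 2.1. Optimal Weights

Given backward kernels $L_0,\ldots,L_{n-1}$, the weight of a trajectory is

$$\frac{\gamma_n(x_n)\prod_{k=1}^nL_{k-1}(x_k,x_{k-1})}{\pi_0(x_0)\prod_{k=1}^nK_k(x_{k-1},x_k)} .$$

By Proposition 3.1 of Del Moral *et al.* (2006), its variance is least when $L_{k-1}(y,x)=\eta_{k-1}(x)K_k(x,y)/\eta_k(y)$, and it then equals $Z_nw_n(x_n)$. We call this the *ideal sampler*. With $N$ particles it estimates $Z_p$ with relative variance $\operatorname{var}_{\eta_p}(w_p)/N$.

The *usual sampler* takes for $L_{k-1}$ the reversal of $K_k$ with respect to $\pi_k$. Its incremental weight is $\gamma_k(x_{k-1})/\gamma_{k-1}(x_{k-1})$. Without resampling it is annealed importance sampling (Neal, 2001).

### 2.2. Problems and Algorithms

We use three assumptions.

- **(A1)** There are numbers $0=\phi_0\le\cdots\le\phi_p=D$, with $\delta_n=\phi_n-\phi_{n-1}\le1$, and functions $H_n:E\to[-1,1]$ such that $\gamma_n=\gamma_{n-1}\exp(\delta_nH_n)$.
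- **(A2)** Each $K_n$ is reversible with respect to $\pi_n$.
- **(A3)** $\operatorname{var}_{\eta_n}(w_n)\le v$ for all $n$.

Let $\mathcal C_1(p,D,v)$ be the class of such problems. Let $\mathcal C_2(p,D,v)$ be the subclass of *geometric paths*, for which $H_n=H$ does not depend on $n$.

Under (A1) and (A2), all the $\pi_n$ and $\eta_n$ have the same support, and $|\log(\pi_n/\pi_{n-1})|\le2\delta_n$ on it. By (A3) and the Cauchy–Schwarz inequality,

$$|\pi_n(f)-\eta_n(f)|\le\{v\operatorname{var}_{\eta_n}(f)\}^{1/2}.\tag{1}$$

An *operation* is a draw from $\pi_0$, a draw from $K_n(x,\cdot)$ or an evaluation of $\gamma_n(x)$, for any chosen $n$ and $x$. An algorithm knows $E$, its dominating measure, $\{\phi_n\}$ and $v$. It may be randomized and adaptive, and all other computation is free.

Let $\varepsilon_Z(Q)$ be the infimum of those $\varepsilon$ for which some algorithm, using at most $Q$ operations, estimates $\log(Z_p/Z_0)$ within $\varepsilon$ with probability at least $2/3$ on every problem in the class. Define $\varepsilon_\pi(Q)$ in the same way for $\pi_p(\varphi)$, uniformly over known functions $\varphi:E\to[0,1]$.

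### 2.3. Main Result

**Theorem 2.1.** *There are universal constants $v_0,c,C>0$ with the following property. Let $\alpha\in\{1,2\}$, $1\le D\le p$, $0<v\le v_0$ and $Q\ge(p/v)^C$, and put*

$$M=1+(D/\log Q)^{1/\alpha}.$$

*(a) On $\mathcal C_\alpha(p,D,v)$,*

$$\varepsilon_Z(Q)\le C\big(v\sqrt M+v^{3/2}M\big),\qquad \varepsilon_\pi(Q)\le C\min\big(v\sqrt M,\sqrt v\big).$$

*(b) If also $Q\le e^{cD}$, then*

$$\varepsilon_Z(Q)\ge c\big(v\sqrt M+v^{3/2}M\big),\qquad \varepsilon_\pi(Q)\ge c\min\big(v\sqrt M,\sqrt v\big).$$

*The lower bounds already hold on finite spaces, with Metropolis-within-Gibbs kernels that each use a number of density evaluations polynomial in $p$.*

**Corollary 2.2.** *For $1\le D\le p$ and $v$ below a universal constant, let $Q^*\ge1$ be the least budget with $\varepsilon_Z(Q^*)<1$ on $\mathcal C_\alpha(p,D,v)$. Then*

$$(p/v)^{-C}\exp(cDv^{3\alpha/2})\le Q^*\le(p/v)^{C}\exp(CDv^{3\alpha/2}).$$

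The ideal sampler has error of order $(pv/Q)^{1/2}$. In the range of part (b), the best attainable error falls only as a power of $\log Q$. Table 1 summarizes the costs. Its last row is Proposition 4.4.

**Table 1.** Worst-case cost of estimating $Z_p/Z_0$ within a factor $e$, for small $v$ and up to factors polynomial in $p/v$.

| Method | General paths | Geometric paths |
|---|---|---|
| Ideal sampler | one particle | one particle |
| Best algorithm | $\exp\{\Theta(Dv^{3/2})\}$ | $\exp\{\Theta(Dv^{3})\}$ |
| Usual sampler | at least $\exp(cDv)$ | at least $\exp(cDv^{2})$ |

Remark. The term $v^{3/2}M$ can be read as follows. Assumption (A3) lets a fraction of order $v$ of the particles sit where $w_n$ is negligible. Such particles can move irreversibly into a region of unknown mass. The path has room for about $M$ such episodes, so the whole population can be renewed $vM$ times. Each renewal can hide an error of order $\sqrt v$ in the log-normalizing constant.

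### 2.4. Connections to other work

When the weight can be evaluated up to a constant, the required sample size is well understood (Chatterjee and Diaconis, 2018; Block and Shetty, 2026). For geometric paths with exact samples at every temperature, the complexity is studied by Kolmogorov (2018) and Guo *et al.* (2026). Here neither the weight nor exact samples are available.

The classical reduction from counting to sampling (Jerrum *et al.*, 1986) would replace $\pi_{n-1}$ by $\eta_{n-1}$ in $Z_n/Z_{n-1}=\pi_{n-1}(e^{\delta_nH_n})$. Inequality (1) bounds the resulting bias in $\log(Z_p/Z_0)$ by $O(D\sqrt v)$. The term $v^{3/2}M$ gains a further factor $v$.

Recent finite-sample bounds for SMC assume mixing of the kernels, either globally (Le Fay *et al.*, 2026) or within modes (Mathews and Schmidler, 2022). Alternatively, they assume that the marginals of the joint target are close to the intermediate targets (Golowich *et al.*, 2026). Proposition 4.4 shows that (A3) can hold while the usual sampler fails.

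Several of our tools are known. Identity (2) below is a form of the acceptance ratio identity (Bennett, 1976; Meng and Wong, 1996). We apply it to simulated tempering (Marinari and Parisi, 1992; Geyer and Thompson, 1995). The use of a small Dirichlet form for a chain that has not mixed follows Liu *et al.* (2024), and our path arguments are of the type in Diaconis and Stroock (1991). Lemma 4.1(b) adapts lower bounds for generic groups (Shoup, 1997; Sutherland, 2007). Woodard *et al.* (2009) showed that modes which lose their mass at intermediate temperatures obstruct tempering chains. Our contribution is to show that such losses can obstruct all algorithms under (A3), and to determine by how much.

## 3. A Window Estimator

### 3.1. Methodology and Algorithm

Using $\eta_n$ in place of $\pi_n$ costs an error of order $\sqrt v$. We arrange to pay this once for a long window of indices.

Fix $B\ge2$, $0<\lambda\le1/(100p)$ and $\omega\in\{\lambda,1\}$, and put $T=\lceil700pB\lambda^{-3}\rceil$ and $N=\lceil\lambda^{-5}\rceil$. Suppose that we have estimates $\widehat Z_k$ of $Z_k/Z_0$ for $m\le k<n$, and provisionally set $\widehat Z_n=\widehat Z_{n-1}$. On $\{m,\ldots,n\}\times E$ define the measure

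$$\mu(k,\mathrm dx)\propto\omega_k\,\frac{\gamma_k(x)}{\widehat Z_k}\,\mathrm dx,\qquad \omega_m=1,\quad\omega_n=\omega,\quad\omega_k=\lambda\ \ (m<k<n).$$

We call $k$ the level. Write $\mu(k,\cdot)=z_k\pi_k$, with $\mu$ scaled so that $z_m=1$.

Let $S$ be the following $\mu$-reversible kernel. It does nothing with probability $1/2$. With probability $1/6$ it updates $x$ by $K_k$, where $K_0$ is the identity. With probability $1/6$ each it proposes level $k+1$ or $k-1$, keeping $x$, and applies the Metropolis rule.

Let $a$ be the probability that $T$ steps of $S$ end at level $n$, when started at level $m$ with $x\sim\pi_m$. Let $b$ be the same probability with $m$ and $n$ exchanged. Reversibility gives

$$a=z_nb.\tag{2}$$

This holds whether or not $S$ has mixed. Algorithm 1 estimates $a$ and $b$ by starting from $\eta_m$ and $\eta_n$. It opens a new window only when crossings become rare.

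**Algorithm 1** Window Estimator.

1. INITIALIZATION
   - Set $m=0$ and $\widehat Z_0=1$. Carry out steps 2 and 3 for $n=1,\ldots,p$.
2. CROSSINGS
   - Simulate $N$ independent copies of $X_m$. Run $T$ steps of $S$ from each $(m,X_m)$, and let $\widehat a$ be the fraction ending at level $n$.
   - Do the same from $N$ independent copies of $(n,X_n)$, and let $\widehat b$ be the fraction ending at level $m$.
   - If $\omega=1$ and $\widehat a+\widehat b<1/2$, *restart*: set $m=n-1$ and recompute $\widehat a$ and $\widehat b$ once.
3. UPDATE
   - Set $\widehat Z_n=\widehat Z_{n-1}\widehat a/(\omega\widehat b)$. If $\widehat a\widehat b=0$, stop with an arbitrary output.

The algorithm uses $O(p^2B\lambda^{-8})$ operations. We have not tried to optimize this polynomial.

When $\omega=\lambda$, the runs at $n=p$ also estimate expectations. Let $\widehat a_\varphi$ be the average of $\varphi(\text{final state})\,\mathbb I\{\text{final level}=p\}$ over the runs from level 0. Let $\widehat c_\varphi$ be the average of $\varphi(\text{initial state})\,\mathbb I\{\text{final level}\ne0\}$ over the runs from level $p$. Put

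$$\widehat\pi_p(\varphi)=\widehat b\,\widehat a_\varphi/\widehat a+\widehat c_\varphi .$$

### 3.2. Error Bounds

The error is governed by the probability of meeting a very *small* optimal weight,

$$\beta_{m,n}=\mathbb P\{w_k(X_k)<1/B\text{ for some }m\le k<n\}.$$

**Proposition 3.1.** *Assume (A1)–(A3) with any $v>0$. Take $\omega=\lambda$ and put $\beta=\beta_{0,p}+9p\lambda$. If $\beta\le1/4$ and $v\beta\le1/100$, then with probability at least $0.99$ the errors of $\log\widehat Z_p$ and $\widehat\pi_p(\varphi)$ are both at most $2\sqrt{v\beta}+26\lambda$.*

Call an interval $\{m,\ldots,n-1\}$ a *block* if $\beta_{m,n}\le8v$.

**Proposition 3.2.** *Assume (A1)–(A3) with $v\le10^{-4}$. Take $\omega=1$ and $\lambda=v/(100p)$. If $\{0,\ldots,p-1\}$ can be partitioned into $J$ blocks, then with probability at least $0.99$ the error of $\log\widehat Z_p$ is at most $50\sqrt v\,(1+40vJ)$.*

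The algorithm does not need to know the blocks. The next result counts them.

**Proposition 3.3.** *Let $v\le10^{-4}$, $s\ge\log(p/v)$ and $B=e^{4s}$. For every problem in $\mathcal C_\alpha(p,D,v)$ there is a partition into at most $1+13(D/s)^{1/\alpha}$ blocks.*

If the lower tail of the weights is also controlled, any accuracy is attainable at polynomial cost, even for large $v$.

**Corollary 3.4.** *Fix $\zeta>0$. Assume (A1)–(A3) and $\eta_n(w_n^{-\zeta})\le W$ for all $n$. For $0<\varepsilon\le1$, both $\log(Z_p/Z_0)$ and $\pi_p(\varphi)$ can be estimated within $\varepsilon$, with probability at least $0.99$, at a cost polynomial in $p$, $v$, $W$ and $1/\varepsilon$.*

## 4. Problems on which Every Algorithm Fails

### 4.1. A Set of Hidden Size

We need a set on which a random walk mixes quickly but whose size is hard to find. Let $q_0=2^d$ with $d\geq 2$, and let $q_0^{-1/8}\le\theta\le1$. Draw $q$ uniformly from the integers in $[q_0,(1+\theta)q_0]$. Draw $\sigma$ uniformly from the injections $\mathbb Z/q\mathbb Z\to\{0,1\}^{3d}$ that send 0 to the zero word. Put

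$$\Omega=\{0,1\}^{6d}\times\{0,\ldots,d\}\times\{0,\ldots,6d-1\}.$$

For $z\in\mathbb Z/q\mathbb Z$, define $u(z,h,l)=(y,h,l)\in\Omega$ as follows. The first $l$ bits of $y$ are those of the concatenation $\sigma(z+2^h)\sigma(z+2^h)$, and the others are those of $\sigma(z)\sigma(z)$. Let $U$ be the set of all these points. It contains the known point $o=u(0,0,0)$.

Given $h$ and $l$, one half of $y$ determines $z$. Hence

$$|U|=rV,\qquad r=q/q_0\in[1,2],\qquad V=6d(d+1)q_0 .$$

The *random walk proposal* on $\Omega$ stays put with probability $1/2$. Otherwise it replaces $y$ by a uniformly chosen word within Hamming distance 1 and redraws $(h,l)$ uniformly. It is symmetric and does not depend on $U$.

**Lemma 4.1.** *(a) For all $q$ and $\sigma$, the Metropolis chain with this proposal and uniform target on $U$ has spectral gap at least $cd^{-9}$.*

*(b) The output of any algorithm making at most $q_0^{1/4}$ membership queries to $U$ can be coupled with a variable independent of $q$, so that they differ with probability at most $Cq_0^{-1/4}$.*

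### 4.2. Model

In this section $v\le10^{-4}$ and $Q\ge(p/v)^C$, with $C$ large. Choose $d$ so that $Q^8\le q_0<2Q^8$, and put $s=10\log Q$. Let $L\ge5$ be an integer such that

$$\alpha sL^\alpha\le D\le p.\tag{3}$$

Set

$$R=\lceil16/v\rceil,\qquad\theta=\tfrac12\{v\max(1,R/L)\}^{1/2},\qquad\xi=v/100 .$$

Then $q_0^{-1/8}\le\theta\le1$, as required.

• *States.* A state is $x=(i,j,u_1,\ldots,u_L)$, with a lane $i\in\{1,\ldots,R\}$, a position $j\in\{0,\ldots,L\}$ and $u_1,\ldots,u_L\in\Omega$. The *gaps* of lane $i$ are

$$G_i=\{g\in\{1,\ldots,L-1\}:g\equiv i\bmod R\}.$$

For real $t$, let $k_i(t)$ be the number of $g\in G_i$ with $g\le t$. For $j\notin G_i$, the *cell* $(i,j)$ consists of the states in lane $i$ at position $j$ with $u_1,\ldots,u_k\in U$ and $u_{k+1}=\cdots=u_L=o$, where $k=k_i(j)$.

• *Targets.* Let $t_n=Ln/p$ and $\rho_n(j)=\exp(-s|j-t_n|^\alpha)$. Put $\gamma_n=\rho_n(j)V^{-k_i(j)}$ on cell $(i,j)$, and $\gamma_n=0$ outside the cells. Cell $(i,j)$ thus has mass $\rho_n(j)r^{k_i(j)}$.

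For $\alpha=1$, (3) gives (A1) with $\phi_n=Dn/p$. For $\alpha=2$, multiplying $\gamma_n$ by $\exp(st_n^2)$ gives a geometric path with the same schedule and $H=2sLj/D\in[0,1]$. This factor is known, so we omit it.

• *Kernels.* Let $P$ apply $T'$ random walk Metropolis steps to each of $u_1,\ldots,u_L$. By Lemma 4.1(a), we can choose $T'=O(d^{10})$, independently of $q$ and $\sigma$, so that all $T'$-step probabilities on $U$ are within a factor $1\pm\xi/(2Lp)$ of $1/|U|$. Let $\Gamma_n$ be the Gibbs update of $j$, and put $K_n=P\Gamma_nP$. The coordinate updates in $P$ commute, so $K_n$ is reversible. Outside the cells, $K_n$ is the identity.

The particles follow the moving peak of $\rho_n$. When the peak passes a gap, that lane briefly has almost no target mass. Its particles then jump the gap and acquire a new coordinate in $U$, which multiplies the mass of the lane by the unknown factor $r$. The lanes take turns, so they never differ by more than one such factor.

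### 4.3. Results

**Proposition 4.2.** *For all $q$, $\sigma$ and $n$, $\operatorname{var}_{\eta_n}(w_n)\le0.6v$. In particular, the problem belongs to $\mathcal C_\alpha(p,D,v)$.*

**Proposition 4.3.** *Let $\varepsilon=\theta L/(400R)$. Averaged over $q$ and $\sigma$, an algorithm using at most $Q$ operations estimates $\log(Z_p/Z_0)$ within $\varepsilon$ with probability at most $1/3$. If $L\le R/2$, the same holds for $\pi_p(i<L)$.*

**Proposition 4.4.** *Let $v\le10^{-4}$, $D\le p$ and $(p/v)^C\le Q\le\exp(cDv^\alpha)$. There is a problem in $\mathcal C_\alpha(p,D,v)$ on which the usual sampler, with at most $Q$ particles, underestimates $Z_p/Z_0$ by a factor of at least $Q$ with probability at least $1-1/Q$. This holds without resampling and with any conditionally unbiased resampling rule.*

Remark. Allowing pointwise evaluation of the kernels does not remove the obstruction. Take $p\ge20D/v$. Then $\sum\pi_n^2/\eta_{n-1}\le e^{4D/p}(1+0.6v)\le1+v$, and a $\pi_n$-invariant step cannot increase this divergence. We may therefore count each elementary update in $K_n$ as a separate step without violating (A3). This gives a problem with the same $D$ and polynomially more steps. Its transition probabilities are computable from polynomially many values of $\gamma_n$, so the proof of Proposition 4.3 still applies.

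Remark. Nor does it help to reveal $Z_0$. Add one isolated point, placed uniformly in a new copy of $\Omega$, with mass $\{R(1+4e^{-s})-Z_0\}\rho_n(0)$. The new initial constant is known. By (7) below and $Z_n\ge R\rho_n(0)$, this point has probability at most $4e^{-s}$ under each $\pi_n$ and $\eta_n$, and weight at most 2. It changes the variances and the estimands by $O(e^{-s})$, and an algorithm finds it with probability $O(1/Q)$.

## 5. Conclusion

Under (A1) and (A2), a small variance of the optimal weights does not ensure that the ideal sampler can be imitated at polynomial cost. Theorem 2.1 gives the accuracy that remains attainable, up to constants. The obstruction lies in the lower tail of the weights, which their variance barely registers. A bound on any fixed negative moment removes it (Corollary 3.4).

These are worst-case statements about simulation and pointwise evaluation. They leave room for good backward kernels in models with additional structure. It would be useful to find the sharp exponents for large $v$, and a version of Algorithm 1 with a low-degree polynomial cost.

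## Appendix

**Preliminaries for Section 3.** Put $\Delta_k=\log\widehat Z_k-\log(Z_k/Z_0)$. Consider one computation of $\widehat a$ and $\widehat b$, conditionally on the past. Since $z_n=\omega\widehat Z_mZ_n/(Z_m\widehat Z_{n-1})$, identity (2) shows that the update gives

$$\Delta_n-\Delta_m=\log(\widehat a/a)-\log(\widehat b/b).\tag{4}$$

Call the window *calibrated* if $|\Delta_k-\Delta_m|\le1$ for $m\le k<n$. By (A1), we then have $e^{-2}\le z_k/\omega_k\le e^2$ for $m\le k\le n$.

The law $\pi_m$ at level $m$ is dominated by the invariant measure $\mu$. So in a calibrated window, a run started from this law ends at a level with $\omega_k=\lambda$ with probability at most $e^2p\lambda\le8p\lambda$.

Let $f_k(x)=S^T((k,x),\{m\}\times E)$. Then $b=\pi_n(f_n)$ and $\mathbb E\widehat b=\eta_n(f_n)$. We claim that in a calibrated window

$$\eta_n(f_n)\ge\eta_m(f_m)-\beta_{m,n}-\lambda.\tag{5}$$

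To see this, note that $S$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$. The indicator of level $m$ has norm 1. Therefore

$$\langle f,(I-S)f\rangle_\mu\le\max_{0\le t\le1}t^{2T}(1-t)\le\frac1{2T}.$$

On the other hand, this Dirichlet form is at least

$$\sum_{k=m+1}^n\Big[\frac16\int\min(z_{k-1}\pi_{k-1},z_k\pi_k)(f_k-f_{k-1})^2\,\mathrm dx+\frac{z_k}{12}\int\pi_k(\mathrm dx)K_k(x,\mathrm dy)\{f_k(y)-f_k(x)\}^2\Big].$$

Both $z_{k-1}\pi_{k-1}$ and $z_k\pi_k$ are at least $\lambda e^{-4}\pi_{k-1}$. Using $(x+y)^2\le2x^2+2y^2$, we obtain

$$\sum_{k=m+1}^n\int\pi_{k-1}(\mathrm dx)K_k(x,\mathrm dy)\{f_k(y)-f_{k-1}(x)\}^2\le\frac{12e^4}{\lambda T}.$$

Let $\mathcal G$ be the event that $w_k(X_k)\ge1/B$ for all $m\le k<n$. Restricted to $\mathcal G$, the law of $(X_{k-1},X_k)$ is at most $B\pi_{k-1}(\mathrm dx)K_k(x,\mathrm dy)$. Telescoping and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\{f_n(X_n)-f_m(X_m)\}^2\,\mathbb I_{\mathcal G}\big]\le\frac{12e^4pB}{\lambda T}\le\lambda^2 .$$

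As $0\le f\le1$ and $\mathbb P(\mathcal G^c)=\beta_{m,n}$, this proves (5).

Either version of the algorithm computes at most $4p$ averages of $N$ variables in $[0,1]$. By Chebyshev's inequality, all are within $\lambda^2$ of their conditional means with probability at least $1-p\lambda\ge0.99$. The next two proofs take place on this event. They use $|\log(1+x)|\le1.25|x|$ for $|x|\le0.2$.

**Proof of Proposition 3.1.** Here $m=0$ and $\eta_0=\pi_0$, so $\mathbb E\widehat a=a$. Suppose inductively that the window is calibrated. Every level above 0 has $\omega_k=\lambda$, so $\pi_0(f_0)\ge1-8p\lambda$. Then (5) gives $\eta_n(1-f_n)\le\beta$.

It follows that $f_n$ and $\varphi(1-f_n)$ have variance at most $\beta$ under $\eta_n$. By (1),

$$|\widehat b-b|\le\sqrt{v\beta}+\lambda^2,\qquad b\ge1-\beta-\sqrt{v\beta}\ge0.65 .$$

By (2), $a\ge0.65e^{-2}\lambda\ge\lambda/12$, so $|\widehat a/a-1|\le12\lambda$. Now (4) yields $|\Delta_n|\le2\sqrt{v\beta}+16\lambda<1$. This completes the induction and proves the first claim.

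For the second, reversibility gives $a_\varphi:=\mathbb E\widehat a_\varphi=z_p\pi_p(\varphi f_p)$. Hence

$$\pi_p(\varphi)=b\,a_\varphi/a+\pi_p\{\varphi(1-f_p)\}.$$

The ratios $a_\varphi/a$ and $\widehat a_\varphi/\widehat a$ lie in $[0,1]$ and differ by at most $2\lambda^2/a\le24\lambda$. By (1), $\widehat c_\varphi$ is within $\sqrt{v\beta}+\lambda^2$ of the last term. Adding the error of $\widehat b$ proves the claim. ∎

**Proof of Proposition 3.2.** By (1), $|\widehat a-a|\le\sqrt v$ and $|\widehat b-b|\le\sqrt v$. Suppose that the window is calibrated. Then $\pi_m(f_m)\ge1-a-8p\lambda$. Combining this with (1) and (5) gives

$$\widehat a+\widehat b\ge1-\beta_{m,n}-3\sqrt v .$$

A restart therefore requires $\beta_{m,n}>1/4$. After a restart, the window is trivially calibrated, and $\beta_{n-1,n}\le4v$ by Chebyshev's inequality. So the values used in the update always satisfy $\widehat a+\widehat b\ge1/2$.

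For these values $a+b\ge0.48$. Since $a/b=z_n\in[e^{-2},e^2]$, both $a$ and $b$ exceed $1/20$. By (4), $|\Delta_n-\Delta_m|\le50\sqrt v<1$. By induction all windows are calibrated, and $|\Delta_p|$ is at most $50\sqrt v$ times one plus the number of restarts.

If a restart occurs at $(m,n)$, then $\{m,\ldots,n-1\}$ meets more than $1/(32v)$ blocks. Thus $\{m+1,\ldots,n-1\}$ contains the first elements of at least $1/(32v)-1\ge1/(40v)$ blocks. These sets are disjoint for different restarts, so there are at most $40vJ$ restarts. ∎

**Proof of Proposition 3.3.** Let $I$ be an interval of indices with first element $m$. Suppose that a set $F\subset E$ satisfies

$$\pi_k(F^c)\le e^{-4s}\quad(k\in I),\qquad\prod_{k\in I,\,k>m}\max\Big(1,\sup_F\frac{\pi_{k-1}}{\pi_k}\Big)\le e^{3s}.\tag{6}$$

We first show that $I$ is a block. By induction and invariance, the law of $X_k$ restricted to the event $\{w_m(X_m)\ge1/2;\ X_m,\ldots,X_{k-1}\in F\}$ is at most $2e^{3s}\pi_k$. Also $\pi_k(w_k<1/B)\le1/B$, because $\pi_k=w_k\eta_k$. Consider the first $k\in I$ at which $X_k\notin F$ or $w_k(X_k)<1/B$. The probability that there is one is at most

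$$\mathbb P\{w_m(X_m)<1/2\}+p\cdot2e^{3s}\cdot2e^{-4s}\le8v .$$

For $\alpha=1$, group the indices by the value of $\lfloor\phi_k/s\rfloor$. Then (6) holds with $F=E$, and there are at most $1+D/s$ groups.

For $\alpha=2$, let $\psi(\phi)=\log\int\gamma_0e^{\phi H}$ for real $\phi$. Its derivative is nondecreasing with values in $[-1,1]$. Call an interval $[\phi,\phi+t)$ *good* if

$$t\{\psi'(\phi+t)-\psi'(\phi-2t)\}\le s .$$

Cover $[0,D]$ by at most $1+\sqrt{D/s}$ consecutive intervals of length $\sqrt{Ds}$, and repeatedly bisect those that are not good. The process stops, because all intervals of length at most $s/2$ are good.

For disjoint intervals of the same length $t$, the terms in braces sum to at most 6. So at most $6t/s$ intervals of length $t$ are bisected. Summing over $t$, there are at most $12\sqrt{D/s}$ bisections. We end with at most $1+13\sqrt{D/s}$ good intervals.

For a good interval, let $I=\{k<p:\phi_k\in[\phi,\phi+t)\}$. Put $h_*=\psi'(\phi-2t)-2s/t$ and $F=\{H\ge h_*\}$. For $k\in I$, Markov's inequality and convexity give

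$$\pi_k(F^c)\le\exp\{\psi(\phi_k-2t)-\psi(\phi_k)+2th_*\}\le e^{-4s}.$$

On $F$ we have

$$\pi_{k-1}/\pi_k\le\exp[\delta_k\{\psi'(\phi+t)-h_*\}]\le\exp(3s\delta_k/t).$$

The $\delta_k$ with $k\in I$ and $k>m$ sum to at most $t$, so (6) holds. ∎

**Proof of Corollary 3.4.** Markov's inequality gives $\beta_{0,p}\le pWB^{-\zeta}$. Apply Proposition 3.1 with $B^\zeta\ge200pW(1+v)/\varepsilon^2$ and $\lambda=\varepsilon^2/\{2000p(1+v)\}$. These choices give $\beta\le\varepsilon^2/\{100(1+v)\}$. ∎

**Proof of Lemma 4.1.** (a) The proposal joins each of the following pairs with probability at least $cd^{-3}$:

- $u(z,h,l)$ and $u(z,h,l+1)$;
- $u(z,h,6d-1)$ and $u(z+2^h,h',0)$;
- $u(z,h,0)$ and $u(z,h',0)$.

Using binary expansions, any two points of $U$ can be joined by a path of $O(d^2)$ such edges. Choose the paths to commute with translations of $z$. Translations act freely on directed edges, so each edge is used $O(d^2|U|^2/q)$ times. For any $f$, the Cauchy–Schwarz inequality along the paths gives

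$$\frac1{|U|^2}\sum_{x,y\in U}\{f(x)-f(y)\}^2\le\frac{Cd^4}{q}\sum_{\text{edges }(x,y)}\{f(x)-f(y)\}^2 .$$

Since $|U|/q=O(d^2)$, the right side is $O(d^9)$ times the Dirichlet form.

(b) Consider the oracle which, given a word $y$ of length $3d$, an index $h$ and a sign, returns $\sigma\{\sigma^{-1}(y)\pm2^h\}$. It returns "invalid" if $y$ is outside the range of $\sigma$. One call to it answers a membership query.

Define a second oracle that does not use $q$. It keeps a list of integers with labels, starting with 0 and the zero word. It declares any queried word that is not a listed label invalid. Otherwise it forms $z\pm2^h$ in $\mathbb Z$ and returns its label. A new integer receives a label drawn uniformly from the words neither used nor declared invalid.

Fix $q$ and reveal $\sigma$ only as needed. The two oracles can be coupled to agree until either a queried unlisted word lies in the range of $\sigma$, or two listed integers are congruent modulo $q$. The first event has probability $O(q_0^{-2})$ per call.

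For the second event, the run with the second oracle is independent of $q$. It produces at most $q_0^{1/2}$ pairs of distinct integers, each with difference at most $q_0^2$. A positive integer $n$ has $O(n^{1/16})$ divisors (Hardy and Wright, 1979, Theorem 315). So only $O(q_0^{5/8})$ moduli cause a congruence, out of at least $\theta q_0\ge q_0^{7/8}$ equally likely ones. ∎

**Preliminaries for Section 4.** Several bounds below use that $Q$ exceeds a large power of $p/v$. Summing the masses of the cells, with $1\le r\le2$, gives

$$1\le\frac{Z_0}{R}\le1+4e^{-s},\qquad1\le\frac{Z_p}{\sum_ir^{k_i(L)}}\le1+4e^{-s}.\tag{7}$$

The denominators are the masses of $\{j=0\}$ under $\gamma_0$ and of $\{j=L\}$ under $\gamma_p$.

**Proof of Proposition 4.2.** Let $\bar\eta_n$ be the law obtained when $P$ is replaced by exact uniform sampling within the current cell. By the choice of $T'$, $\eta_n\ge(1-\xi)\bar\eta_n$. We study this modified chain, whose position at time $n$ is $j_n$.

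*Step 1: gaps are not crossed early.* Suppose that $k_i(j_{n-1})\le k_i(t_n)$, and let $g$ be the first gap of lane $i$ above $t_n$, if there is one. Position $g-1$ is then available to the Gibbs update. Every $j>g$ is farther from $t_n$ and carries an extra factor $1/V$. So the update moves beyond $g$ with probability at most $L/V$. By (7),

$$\mathbb P\{\text{the lane is }i\text{, and }k_i(j_n)\le k_i(t_n)\text{ for all }n\}\ge\frac{1-4e^{-s}-pL/V}{R}\ge\frac{1-\xi}{R}.\tag{8}$$

*Step 2: cells separated from the peak by a gap are negligible.* Fix $n\ge1$. Write $\rho=\rho_n$, $A=\sum_{j=0}^L\rho(j)$ and $\kappa_i=k_i(t_n)$. Let $j\notin G_i$ satisfy $k_i(j)\ne\kappa_i$. Let $g$ be the first gap of lane $i$ above $t_n$ if $k_i(j)>\kappa_i$, and the last gap not above $t_n$ otherwise.

Then $g$ lies between $t_n$ and $j$, and $|j-g|\ge|k_i(j)-\kappa_i|$. For either value of $\alpha$, $\rho(j)\le\rho(g)e^{-s|j-g|}$. As $V\le Q^9$,

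$$\sum_{j\notin G_i,\ k_i(j)\ne\kappa_i}\rho(j)(4V)^{|k_i(j)-\kappa_i|}\le2A\sum_{l\ge1}(4Ve^{-s})^l\le\xi A.\tag{9}$$

*Step 3: every cell is covered.* Fix a cell $(i,j)$, and write $k=k_i(j)$ and $\kappa=\kappa_i$. Suppose that the chain is in lane $i$ with $k_i(j_{n-1})\le\kappa$. The first uniform draw of step $n$ gives $u_{k+1}=\cdots=u_L=o$ with probability at least $\min\{1,(rV)^{k-\kappa}\}$. By (9), the Gibbs update then selects $j$ with probability at least

$$\frac{\rho(j)V^{-k}}{\sum_{j'\notin G_i}\rho(j')V^{-k_i(j')}}\ge\frac{\rho(j)V^{\kappa-k}}{(1+\xi)A}.$$

Together with (8), this gives

$$\bar\eta_n(i,j)\ge\frac{(1-\xi)\rho(j)}{(1+\xi)RA}\times\begin{cases}r^{k-\kappa},&k\le\kappa,\\V^{\kappa-k},&k>\kappa.\end{cases}$$

Since $\pi_n(i,j)=\rho(j)r^k/Z_n$ and $1\le r\le2$, in both cases

$$\frac{\pi_n(i,j)^2}{\bar\eta_n(i,j)}\le\frac{(1+\xi)RA}{(1-\xi)Z_n^2}\,r^{2\kappa}\rho(j)(4V)^{|k-\kappa|}.$$

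Both $\pi_n$ and $\bar\eta_n$ are uniform within cells. Summing with (9),

$$1+\operatorname{var}_{\eta_n}(w_n)\le\frac{(1+\xi)^2}{(1-\xi)^2}\,\frac{RA^2\sum_ir^{2\kappa_i}}{Z_n^2}.\tag{10}$$

*Step 4: the lanes are balanced.* The sets $G_i$ are disjoint, and the $\kappa_i$ differ by at most 1. By (9),

$$Z_n\ge\sum_ir^{\kappa_i}\Big\{(1-\xi)A-\sum_{g\in G_i}\rho(g)\Big\}\ge\Big(1-\xi-\frac2R\Big)A\sum_ir^{\kappa_i}.$$

The fraction of lanes in which $\kappa_i$ exceeds its minimum is at most $\min(1,L/R)$. Hence

$$\frac{R\sum_ir^{2\kappa_i}}{(\sum_ir^{\kappa_i})^2}\le1+\theta^2\min(1,L/R)=1+\frac v4 .$$

The right side of (10) is therefore at most

$$(1+\xi)^2(1-\xi)^{-2}(1+v/4)(1-\xi-v/8)^{-2}\le1+0.6v .$$

Finally, $w_0=1$. ∎

**Proof of Proposition 4.3.** Replace each draw from $\pi_0$ by $(i,0,o,\ldots,o)$ with $i$ uniform. By (7), this changes the law of the run by at most $4Qe^{-s}$ in total variation.

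An evaluation of $\gamma_n$ takes at most $L$ membership queries to $U$, and a draw from $K_n$ takes $O(Ld^{10})$ evaluations. By (3), $L$ and $d$ are $O(p)$. So the run makes at most $Q^2\le q_0^{1/4}$ membership queries. By Lemma 4.1(b), except with probability $O(Q^{-2})$, the output equals a variable $Y$ independent of $q$.

By (7), $\log(Z_p/Z_0)$ is within $4e^{-s}$ of

$$\Psi(r)=\log\Big\{R^{-1}\sum_ir^{k_i(L)}\Big\}.$$

This is convex in $\log r$, with slope $\tau=(L-1)/R$ at $r=1$. If $L\le R/2$, then $\pi_p(i<L)$ is within $4e^{-s}$ of $\Psi(r)=r\tau/(1-\tau+r\tau)$. In both cases $\Psi'\ge L/(10R)$ on $[1,2]$.

Since $4e^{-s}\le\varepsilon$, $Y$ is accurate within $\varepsilon$ only if $|Y-\Psi(r)|\le2\varepsilon$. Given $Y$, this confines $r$ to an interval of length at most $\theta/10$. Such an interval has probability at most $1/10+1/(\theta q_0)$. Adding the exceptional probability gives at most $1/3$. ∎

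**Proof of Proposition 4.4.** Take $L=R+1$, which satisfies (3) when $c$ is small. Each lane has exactly one gap. By reversibility, the joint target $\widetilde\pi_p$ of the usual sampler is the law of the chain that starts from $\pi_p$ and applies $K_p,\ldots,K_1$.

This chain starts at $j=L$ with probability at least $1-4e^{-s}$. It can cross the gap only if $u_1=o$ just before a Gibbs update, which has probability at most $2/V$ at each step. Hence

$$\widetilde\pi_p(j_0=0)\le4e^{-s}+2p/V\le Q^{-6}.$$

Let $\widehat Z'$ be the part of the sampler's estimate contributed by particles whose initial ancestor has $j=0$. The unnormalized particle measure on trajectories is unbiased (Del Moral, 2004), as one sees by conditioning on each move and each resampling step. So $\mathbb E\widehat Z'=\widetilde\pi_p(j_0=0)Z_p/Z_0$.

By Markov's inequality, $\widehat Z'>Z_p/(QZ_0)$ has probability at most $Q^{-5}$. With probability at least $1-4Qe^{-s}$, all particles start at $j=0$, and $\widehat Z'$ is then the whole estimate. ∎

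**Proof of Theorem 2.1.** Take $v_0\le10^{-4}$.

(a) Put $s=(\log Q)/8$, $B=e^{4s}$ and $\lambda=v/(100p)$. Algorithm 1 uses $O\{\sqrt Q\,(p/v)^{10}\}$ operations, which is at most $Q$ when $C$ is large. Proposition 3.3 gives a partition into $J\le104M$ blocks.

If $vJ\le1/36$, take $\omega=\lambda$. Then $\beta\le9vJ\le1/4$, and Proposition 3.1 bounds both errors by $7v\sqrt J$. This is at most $2\sqrt v$.

If $vJ>1/36$, take $\omega=1$. Proposition 3.2 bounds the error of $\log\widehat Z_p$ by $3800v^{3/2}J$. For the expectation, average $\varphi$ over $\lceil10/v\rceil$ independent copies of $X_p$. By (1) and Chebyshev's inequality, the error is at most $\sqrt v\le6v\sqrt J$ with probability at least $0.9$.

(b) Now put $s=10\log Q$ and $L_*=\lfloor\{D/(\alpha s)\}^{1/\alpha}\rfloor$. If $\log Q\le D/500$, then $L_*\ge5$ and $L_*\ge cM$. Apply Propositions 4.2 and 4.3, noting that

$$\theta L/R=\tfrac12\sqrt v\,\max\big(L/R,\sqrt{L/R}\big),\qquad16/v\le R\le17/v .$$

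Taking $L=L_*$ gives the bound on $\varepsilon_Z$. Taking $L=\min(L_*,\lfloor R/2\rfloor)$ gives the bound on $\varepsilon_\pi$. ∎

**Proof of Corollary 2.2.** With $x=Dv^{3\alpha/2}$,

$$v^{3/2}M=v^{3/2}+(x/\log Q)^{1/\alpha},\qquad v\sqrt M=v^{1/4}(v^{3/2}M)^{1/2}.$$

For small $v$, part (a) gives $\varepsilon_Z(Q)<1$ once $\log Q$ exceeds large multiples of both $x$ and $\log(p/v)$. Part (b) gives $\varepsilon_Z(Q)>1$ when $\log Q$ is a small multiple of $x$, provided that this $Q$ is at least $(p/v)^C$. If it is not, the stated lower bound is below 1. ∎
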